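# THE DOMAIN LOWER BOUND IS A CONSEQUENCE OF ONE CAUCHY–SCHWARZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the minimax lower bound for domain generalization stated by Wang et al. (2024). With $E\ge V$ training domains, VC dimension $V$ and margin $h$, every learner has worst-case excess error at least $c\min\{(V-1)/(Eh),\sqrt{(V-1)/E}\}$, even if it knows each training domain exactly. The usual proofs of such bounds pass through hypothesis testing and distances between product distributions. Ours applies Cauchy–Schwarz once, to an explicit product whose first two moments are equal. It treats all $h\in[0,1]$ together and gives $c=1/16$ in place of $1/54$.

## 1 INTRODUCTION

In domain generalization (Blanchard et al., 2011), a learner receives data from $E$ randomly drawn domains and is evaluated on a fresh one. Gulrajani & Lopez-Paz (2021) found that algorithms designed for this task do little better than empirical risk minimization. Wang et al. (2024) proposed an explanation in the form of a lower bound: no amount of data within each domain compensates for having few domains.

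How much machinery does this bound need? Without label noise there is a familiar short argument. A point of mass $p$ is missed by $E$ draws with probability $(1-p)^E$, and the learner must then guess its label. With noise, a point may be seen many times while its label remains uncertain, and existing proofs bring in further tools (Table 1).

In this paper, we extend the noiseless argument to every noise level. We replace the indicator that a point was missed by a weight $W$ that cancels the evidence about its label. Like an indicator, $W$ satisfies $\mathbb EW^2=\mathbb EW$. Exactly half of its mass lies on the event that the learner errs at that point. By Cauchy–Schwarz, that event has probability at least $\mathbb EW/4$.

Table 1: Tools used to bound the error of label recovery. The second row concerns the single-domain bound.

| Proof | Tools |
|---|---|
| Wang et al. (2024) | Le Cam's lemma, Assouad's lemma, comparison of total variation and Hellinger distances, tensorization, a Hellinger estimate |
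| Hajek & Raginsky (2019) | Error of the optimal binary test, its bound by the Bhattacharyya coefficient, tensorization, an estimate of that coefficient |
| This paper | Two moments of one product, a sign flip, Cauchy–Schwarz |

## 2 RELATED WORK

The closest result is the single-domain bound of Massart & Nédélec (2006, inequality (8)), with the sample size in the role of $E$. Its proof uses the lemma of Assouad (1983). The shortest earlier proof we know for all $h$ is the two-point testing argument in the notes of Hajek & Raginsky (2019). We keep the standard hard distributions and the uniform prior on them. The construction goes back at least to Ehrenfeucht et al. (1989), who use the missed-point argument above, and to Devroye & Lugosi (1995). Arunachalam & de Wolf (2018) give entropy proofs for the noiseless and agnostic cases separately. Kontorovich & Pinelis (2019) find the sharp asymptotic constant in the agnostic case through an analysis of binomial distributions.

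Another line of work compares a noisy bit of correlation $t$ with a bit that is erased with probability $1-t^2$ (Evans & Schulman, 1999; Abbe & Boix, 2018; Polyanskiy & Wu, 2018). Our Lemma 2 is an instance of that principle, so we claim no novelty for the inequality itself. Pairing a likelihood with its mirror image is also an old device, found in the Bhattacharyya bound and in the change of measure of Mannor & Tsitsiklis (2004). Our contribution is the direct proof through $\mathbb EW^2=\mathbb EW$, which we have not seen used for this bound.

Recently, Dwork et al. (2025) studied the number of domains needed for small error on most individual domains, and Dwork et al. (2026) considered adversarially chosen domains. Those objectives differ from the average excess error treated here.

## 3 MINIMAX LOWER BOUND FOR DOMAIN GENERALIZATION

**Notation.** Labels take values in $\{-1,1\}$, and $[d]=\{1,\dots,d\}$. A *domain* is a distribution of $(\mathbf X,Y)$, and $\mathcal P$ is a distribution over domains. Under the mixture of the domains, let $L(f)=\Pr(f(\mathbf X)\ne Y)$ and $\eta(\mathbf x)=\Pr(Y=1\mid \mathbf X=\mathbf x)$, and let $f^*$ be a Bayes classifier.

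**Problem setups.** Let $\mathcal F$ have VC dimension $V\ge1$. Following Definition 2 of Wang et al. (2024), let $\mathcal P(h,\mathcal F)$ consist of the domain distributions with $f^*\in\mathcal F$ and margin at least $h$, meaning $|2\eta(\mathbf X)-1|\ge h$ almost surely. The training domains $P_1,\dots,P_E$ are drawn independently from $\mathcal P$. The learner receives $n$ samples from each, together with the domain indices. When $n=\infty$, it receives the domains themselves. The minimax risk is

$$R_{E,n}(h,\mathcal F)=\inf_{\tilde f}\ \sup_{\mathcal P\in\mathcal P(h,\mathcal F)}\mathbb E\big[L(\tilde f)-L(f^*)\big].\tag{1}$$

**Theorem 1.** *For all $h\in[0,1]$, $E\ge V$ and $1\le n\le\infty$,*

$$R_{E,n}(h,\mathcal F)\ge\frac1{16}\min\left(\frac{V-1}{Eh},\sqrt{\frac{V-1}{E}}\right),\tag{2}$$

*where the first term is read as $+\infty$ if $h=0$. The learner may be randomized and may output classifiers outside $\mathcal F$.*

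Appendix A contains the whole proof.

**Differences between this proof and that of Wang et al. (2024).** There are two. First, Lemma 2 replaces their chain of testing and distance inequalities.

Second, our domains are point masses, whereas theirs all have the same $\mathbf X$-marginal. Letting the marginal vary is necessary. Their Hellinger calculation counts each domain as one labeled point, but at $n=\infty$ each of their domains reveals a noisy label at every point. With a common marginal, the risk in fact decays exponentially in $E$ for fixed $h>0$ (Proposition 4). Point masses close this gap.

Their text also imposes the margin on individual domains, uses a shared instance support, and parameterizes domains by biased Bernoulli vectors. Appendix B shows that (2) holds with all three requirements when $h<1$. At $h=1$ it holds with the first, while either of the other two makes the risk zero at $n=\infty$.

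## 4 CONCLUSION

We proved the lower bound on the number of training domains by weighting the classical missed-point argument. One calculation covers the noiseless case, the agnostic case and every margin between them. The bound depends on shifts in the instance marginal, and it would be interesting to determine the minimax rate when the size of those shifts is restricted.

## REFERENCES

E. Abbe and E. Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227, 2018.

S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *Journal of Machine Learning Research*, 19, 2018.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296, 1983.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. In *NeurIPS*, 2011.

L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28(7), 1995.

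C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. In *NeurIPS*, 2025.

C. Dwork, A. Ghasemi, and L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45(7), 1999.

I. Gulrajani and D. Lopez-Paz. In search of lost domain generalization. In *ICLR*, 2021.

B. Hajek and M. Raginsky. *Statistical Learning Theory*. Lecture notes for ECE 543, University of Illinois, 2019.

A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *The Annals of Statistics*, 47(5), 2019.

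S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5, 2004.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *The Annals of Statistics*, 34(5):2326–2366, 2006.

Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

Y. Wang, Y. Wu, and H. Zhang. Lost domain generalization is a natural consequence of lack of training domains. In *AAAI*, 2024. Our numbering and comments refer to the anonymous review version.

## A PROOF OF THEOREM 1

### A.1 PREPARATION

The claim is trivial for $V=1$. Otherwise, set

$$d=V-1,\qquad t=\max\big(h,\sqrt{d/E}\big),\qquad p=\frac1{2Et^2}.$$

Then $0<t\le1$ and $dp\le1/2$. Fix points $\mathbf x_0,\dots,\mathbf x_d$ shattered by $\mathcal F$.

### A.2 CONSTRUCTING THE HARD INSTANCE

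For $\mathbf a\in\{-1,1\}^d$, define a distribution on labeled points by

$$Q_{\mathbf a}(\mathbf x_0,1)=1-dp,\qquad Q_{\mathbf a}(\mathbf x_j,y)=\frac p2\,(1+ta_jy)\quad(j\in[d],\ y=\pm1).$$

To draw a domain from $\mathcal P_{\mathbf a}$, draw a labeled point from $Q_{\mathbf a}$ and take the point mass there. For every $n$, including $n=\infty$, the learner's input then amounts to a list $S=((\mathbf X^e,Y^e))_{e\in[E]}$ of $E$ independent draws from $Q_{\mathbf a}$.

The mixture of the domains is $Q_{\mathbf a}$, whose margin is at least $t\ge h$. Its Bayes classifier takes the value $1$ at $\mathbf x_0$ and $a_j$ at $\mathbf x_j$, and can be chosen in $\mathcal F$ by shattering. Hence $\mathcal P_{\mathbf a}\in\mathcal P(h,\mathcal F)$. A wrong label at $\mathbf x_j$ costs $Q_{\mathbf a}(\mathbf x_j,a_j)-Q_{\mathbf a}(\mathbf x_j,-a_j)=pt$, so every classifier $f$ satisfies

$$L(f)-L(f^*)\ge pt\sum_{j=1}^d\mathbf 1\{f(\mathbf x_j)\ne a_j\}.\tag{3}$$

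### A.3 ANALYZING THE LABEL RECOVERY PROBLEM

Draw $\mathbf A$ uniformly from $\{-1,1\}^d$, and let $\tilde f$ be the output of any learner trained on $\mathcal P_{\mathbf A}$.

**Lemma 2.** *For each $j\in[d]$, the event $M=\{\tilde f(\mathbf x_j)\ne A_j\}$ has probability at least $q/4$, where $q=(1-pt^2)^E$.*

*Proof.* By conditioning on the learner's random seed, we may assume that $\tilde f$ is a function of $S$. Let

$$W=\prod_{e:\ \mathbf X^e=\mathbf x_j}(1-tA_jY^e).$$

Given $\mathbf A$ and $\mathbf X^e=\mathbf x_j$, the sign $A_jY^e$ has mean $t$. So $1-tA_jY^e$ has mean $1-t^2$ and second moment $1-2t^2+t^2=1-t^2$. The draws are independent given $\mathbf A$, and each hits $\mathbf x_j$ with probability $p$. Therefore

$$\mathbb EW=\mathbb EW^2=\big(1-p+p(1-t^2)\big)^E=q.$$

The probability of an outcome $(\mathbf a,s)$ is $2^{-d}\prod_eQ_{\mathbf a}(\mathbf x^e,y^e)$. It involves $a_j$ only through the factors $1+ta_jy^e$ with $\mathbf x^e=\mathbf x_j$, and multiplication by $W$ turns each of these into $1-t^2$. Thus $\Pr(\mathbf a,s)\,W(\mathbf a,s)$ is unchanged when we flip $a_j$ and keep $s$ fixed. This flip exchanges $M$ with its complement, so $\mathbb E[W\mathbf 1_M]=q/2$. By Cauchy–Schwarz,

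$$\frac{q^2}4=\big(\mathbb E[W\mathbf 1_M]\big)^2\le\mathbb E[W^2]\,\Pr(M)=q\Pr(M).$$

Dividing by $q>0$ proves the lemma. $\square$

Bernoulli's inequality gives $q\ge1-Ept^2=1/2$. The worst-case risk is at least the average over $\mathbf A$, so (3) and Lemma 2 yield

$$R_{E,n}(h,\mathcal F)\ge\frac{dpt}{8}=\frac{d}{16Et}=\frac1{16}\min\left(\frac d{Eh},\sqrt{\frac dE}\right).$$

This proves Theorem 1. $\square$

## B PROOFS OF THE REMARKS ON THE MODEL

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 FURTHER REQUIREMENTS ON THE DOMAINS

**Proposition 3.** *For $h<1$, the bound (2) remains true if the supremum in (1) is restricted to domain distributions satisfying all of the following.*

1. *Every domain has margin at least $h$ and a Bayes classifier in $\mathcal F$.*
2. *The $\mathbf X$-marginals of all domains have the same finite support.*
3. *$P_e$ is a function of a vector $\mathbf B_e$ of independent binary variables, each with $|2\Pr(B_{e,j}=1)-1|\ge h$.*

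*Proof.* Run Appendix A with some $h'\in(h,1)$ in place of $h$, so that $t>h$. Let $U$ be uniform on $\{\mathbf x_0,\dots,\mathbf x_d\}\times\{1\}$. Replace each point mass $\delta_{(\mathbf x,y)}$ by $(1-\epsilon)\delta_{(\mathbf x,y)}+\epsilon U$, which gives condition 2. The new domain is noiseless away from $\mathbf x$, and its margin at $\mathbf x$ tends to $1$ as $\epsilon\to0$. Together with shattering, this gives condition 1 for small $\epsilon$.

For condition 3, let $B_{e,1},\dots,B_{e,d}$ be independent signs with means $ta_1,\dots,ta_d$. Draw $\mathbf X^e$ independently of them. Put $Y^e=B_{e,j}$ if $\mathbf X^e=\mathbf x_j$ with $j\in[d]$, and $Y^e=1$ otherwise. This pair has law $Q_{\mathbf a}$.

It remains to encode $\mathbf X^e$ in further coordinates of $\mathbf B_e$. Toss $d$ independent coins with success probabilities $r_j=p/(1-(j-1)p)<1$. Take $\mathbf X^e=\mathbf x_j$ if the first success is at $j$, which has probability $p$, and $\mathbf X^e=\mathbf x_0$ if there is none. Realize coin $j$ as the logical OR of $k$ independent $\{0,1\}$-valued bits of mean $1-(1-r_j)^{1/k}$. For large $k$ this mean is at most $(1-h)/2$, as required.

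For small $\epsilon$, the mixture $(1-\epsilon)Q_{\mathbf a}+\epsilon U$ has margin at least $h$ and the same Bayes classifier as $Q_{\mathbf a}$. A classifier with excess error $\Delta$ under $Q_{\mathbf a}$ now has excess error at least $(1-\epsilon)\Delta-\epsilon$. The learner's input can be simulated from $S$ without knowing $\mathbf a$, so Lemma 2 still applies. Let $\epsilon\to0$ and then $h'\downarrow h$. $\square$

At $h=1$, the point masses of Appendix A already satisfy condition 1. Condition 2 would let a single fully observed domain reveal $f^*$ on the whole support. Condition 3 would make all domains identical. Either restriction therefore gives $R_{E,\infty}=0$.

### B.2 A COMMON MARGINAL DOES NOT GIVE THE BOUND

**Proposition 4.** *Restrict the supremum in (1) to domain distributions whose domains share a finitely supported $\mathbf X$-marginal. Then the minimax risk at $n=\infty$ is at most $2\exp(-Eh^2/2)$.*

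*Proof.* The learner knows the common marginal $\mu$ and the functions $\eta_e(\mathbf x)=P_e(Y=1\mid\mathbf X=\mathbf x)$. For each $\mathbf x$ in the support, the values $\eta_e(\mathbf x)\in[0,1]$ are i.i.d. with mean $\eta(\mathbf x)$, and $|\eta(\mathbf x)-1/2|\ge h/2$. Let $g$ be the classifier that thresholds their average at $1/2$.

By Hoeffding's inequality, such an average deviates from its mean by at least $u$ in a given direction with probability at most $\exp(-2Eu^2)$. Hence $\mathbb E\,\mu(g\ne f^*)\le \exp(-Eh^2/2)$. Output an $\tilde f\in\mathcal F$ minimizing $\mu(\tilde f\ne g)$. Since $f^*\in\mathcal F$,

$$L(\tilde f)-L(f^*)\le\mu(\tilde f\ne f^*)\le2\mu(g\ne f^*).$$

Taking expectations completes the proof. $\square$

The instance of Wang et al. (2024) has a common marginal, and its two layers of noise give the mixture a margin of $h^2$. By Proposition 4, it can be learned with risk at most $2\exp(-Eh^4/2)$. For fixed $h>0$ and $V\ge2$, it therefore cannot witness (2) when $E$ is large.
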